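\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf For 1-D semilinear hyperbolic systems without boundary feedthrough, global asymptotic stability in $L^\infty$ is automatically uniform exactly when the speeds are nonresonant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaillet, Wirth, Mironchenko and Brivadis showed that a globally asymptotically stable time-delay system can have arbitrarily slow transients from a bounded set of continuous initial states. For discrete delays, this defect disappears in the state space $L^\infty$. We determine how far this remedy extends among one-dimensional semilinear hyperbolic systems coupled to an ODE at the boundary, with nonvanishing time-independent speeds and sources that depend on the state only. Given the speeds, forward completeness implies bounded reachability sets for all nonlinearities if and only if the speeds are nonresonant, meaning that products of interacting waves are weakly continuous. In the absence of boundary feedthrough, the same condition is necessary and sufficient for global asymptotic stability to be always uniform. It holds for two interacting speeds, fails for three or more constant ones, and holds for three analytic ones exactly when an explicit function of the speeds is not constant.
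\end{abstract}

\section{Introduction}

First-order hyperbolic systems describe transmission lines, pipes and heat exchangers, often in closed loop with an ordinary differential equation (ODE) that models an actuator or a load \cite{BC,SAC}. Time-delay systems (TDS) with discrete delays are the simplest members of this family, since each delay is a transport equation without source.

Two facts underlie much of the stability theory of time-invariant ODEs. Forward completeness (FC) implies bounded reachability sets (BRS) \cite{LSW}, and global asymptotic stability (GAS) is automatically uniform (UGAS), so that overshoots and convergence times are bounded on bounded sets of initial states. Both can fail in infinite dimension \cite{MW}, and one would like to know for which classes of systems they survive.

For TDS, the answer is recent. On the space of continuous histories, GAS and BRS together are equivalent to UGAS \cite{KPCW}. Mancilla-Aguilar and Haimovich \cite{MH} built a GAS system that is not BRS. Chaillet, Wirth, Mironchenko and Brivadis \cite{CWMB} then showed that even the time needed to reach a neighborhood of the origin can be unbounded on a ball, and pointed to a change of state space as a way out. Indeed, for finitely many discrete delays, both finite-dimensional facts hold on $L^\infty\times\R^n$ \cite{BCMW}.

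This suggests that $L^\infty$, which is also the natural space for semilinear hyperbolic equations, restores the finite-dimensional theory for transport phenomena in general. However, the result for TDS rests on viewing the delayed state as a measurable input of an ODE. That reduction is lost once waves interact inside the domain. To our knowledge, neither implication has been settled in that case, even for two equations.

In this paper, we show that the answer is decided by the characteristic speeds. We consider nonvanishing speeds depending on space only, locally Lipschitz sources depending on the state only, and no external inputs. If the speeds are nonresonant (Definition \ref{def-nr}), then FC implies BRS for every nonlinearity, with no growth or sign condition. If moreover the outgoing waves act on the incoming ones only through the ODE, then GAS implies UGAS. This contains the input-free case of \cite{BCMW} and covers all $2\times2$ systems of the class. If the speeds are resonant, we exhibit a smooth system that is GAS and locally exponentially stable on $L^\infty$, and yet has the arbitrarily slow transients found in \cite{CWMB}. This happens for any three distinct constant speeds, and an arbitrarily small spatial variation of one speed can remove the phenomenon.

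Our proofs use the description of oscillating solutions by Young measures. It is due to Tartar \cite{Tar} and, for three speeds, to Joly, M\'etivier and Rauch \cite{JMR} and M\'etivier and Schochet \cite{MS}. That theory starts from a uniformly bounded sequence of solutions, whereas here the uniform bound is what has to be proved. We also borrow from \cite{LSW,ISW} the idea of solving backward from an escape time, and from \cite{KPCW} the passage from BRS to UGAS by compactness.

Section \ref{sec-prel} fixes the setting. Section \ref{sec-main} states and explains the results, and Section \ref{sec-proofs} proves them.

\section{Preliminaries}\label{sec-prel}

\subsection{Notation}

We write $|\cdot|$ for the maximum norm on $\R^n$, $\wto$ for weak-$*$ convergence in $L^\infty$, and $\Omega_s:=(0,s)\times(0,1)$. Bounds on measurable functions are essential bounds, and statements along characteristics are meant for almost every characteristic. A sequence of measurable maps $u^k$ with values in a compact metric space has a subsequence that \emph{generates a Young measure} $\nu$. This is a measurable family of probability measures such that $a(u^k)\wto\int a\,d\nu$ for every continuous $a$. If $\nu$ consists of Dirac masses, the subsequence converges in measure.

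\subsection{The class of systems}

Fix nowhere vanishing speeds $\lambda_1,\dots,\lambda_N\in C^1([0,1])$ and a partition of $\{1,\dots,N\}$ into \emph{channels}. Let $J_i$ be the channel of $i$ with $i$ removed. We assume that $\lambda_j(x)\ne\lambda_i(x)$ for all $j\in J_i$ and all $x\in[0,1]$. With $D_i:=\partial_t+\lambda_i(x)\partial_x$, consider
\begin{subequations}\label{sys}
\begin{align}
D_iu_i&=f_i(u)=f_i\big(u_i,(u_j)_{j\in J_i}\big),\qquad i=1,\dots,N,\label{sys-a}\\
u^{\rm in}(t)&=h\big(z(t),u^{\rm out}(t)\big),\label{sys-b}\\
\dot z(t)&=g\big(z(t),u^{\rm out}(t)\big).\label{sys-c}
\end{align}
\end{subequations}
Here $u_i(t,x)$ and $z(t)$ are vectors of arbitrary finite dimensions. The traces $(u_i^{\rm in},u_i^{\rm out})$ are $(u_i(\cdot,0),u_i(\cdot,1))$ if $\lambda_i>0$, and $(u_i(\cdot,1),u_i(\cdot,0))$ otherwise. The maps $f,g,h$ are locally Lipschitz and vanish at zero. The state $X=(u,z)$ lies in $\mathcal X:=L^\infty((0,1),\R^n)\times\R^{n_0}$, with $\|X\|:=\max\{\|u\|_\infty,|z|\}$.

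We say that \eqref{sys} has \emph{no feedthrough} if $h$ depends on $z$ only. For instance, the TDS $\dot z(t)=g(z(t),z(t-\theta_1),\dots,z(t-\theta_N))$ corresponds to one-element channels, $\lambda_i=1/\theta_i$, $f=0$ and $h_i=z$.

Let $\psi_i(x):=\int_0^x1/\lambda_i$ and $\xi_i(t,x):=t-\psi_i(x)$. The \emph{$i$-characteristics} are the level curves of $\xi_i$, and integrals along them are taken with respect to time. We set $\bar\lambda:=\max_{i,x}|\lambda_i(x)|$, and $\theta:=\max_i|\psi_i(1)|$ is the longest transit time.

Solutions are understood along characteristics: $u_i$ is Lipschitz along $i$-characteristics, with derivative $f_i(u)$. The usual contraction argument (see \cite[Chapter 3]{Bre} for the method) gives a unique maximal solution $X(\cdot;X_0)$ with the following properties.
\begin{itemize}
\item[(W1)] For each $R>0$, the solutions with $\|X_0\|\le R$ exist, are uniformly bounded, and are Lipschitz in $X_0$ on a time interval depending only on $R$. Hence a solution with finite existence time is unbounded, and solutions are locally Lipschitz in $X_0$ on compact intervals of existence.
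\item[(W2)] Information travels at speed at most $\bar\lambda$. Away from the ends, $u(t,x)$ is determined by the initial values within distance $\bar\lambda t$ of $x$. Likewise, $z(t)$ and the values of $u(t,\cdot)$ within distance $d$ of $\{0,1\}$ are determined by $z(0)$ and the initial values within distance $d+\bar\lambda t$ of $\{0,1\}$. This uniqueness also holds among bounded solutions defined only on these domains of dependence.
\end{itemize}

\subsection{Definitions}

\begin{definition}[FC, BRS]
System \eqref{sys} is \emph{FC} if every solution exists on $[0,\infty)$. It is \emph{BRS} if it is FC and $\sup\{\|X(t;X_0)\|:\|X_0\|\le R,\ t\in[0,T]\}$ is finite for all $R,T>0$.
\end{definition}

\begin{definition}[GAS, UGAS, LES, WUGA]
A forward complete system \eqref{sys} is
\begin{itemize}
\item \emph{GAS} if the origin of $\mathcal X$ is Lyapunov stable and every solution tends to it;
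\item \emph{UGAS} if $\|X(t;X_0)\|\le\beta(\|X_0\|,t)$ for some $\beta\in\mathcal{KL}$, all $X_0$ and all $t\ge0$;
\item \emph{locally exponentially stable (LES)} if $\|X(t;X_0)\|\le Ce^{-ct}\|X_0\|$ for some $C,c>0$, all small $X_0$ and all $t\ge0$;
\item \emph{weakly uniformly globally attractive (WUGA)} if, for all $\varepsilon,R>0$, there is $T$ such that every solution with $\|X_0\|\le R$ has norm at most $\varepsilon$ at some time in $[0,T]$.
\end{itemize}
\end{definition}

WUGA is the weakest uniformity property considered in \cite{CWMB}. It follows from uniform global attractivity, and hence from UGAS. The last notion concerns the speeds alone.

\begin{definition}[Nonresonance]\label{def-nr}
A channel $J$ is \emph{nonresonant} if, whenever $b_j^k\wto b_j$ in $L^\infty(\R)$ for each $j\in J$,
\[
\prod_{j\in J}b_j^k\circ\xi_j\ \wto\ \prod_{j\in J}b_j\circ\xi_j\qquad\text{in }L^\infty(\R\times(0,1)).
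\]
Otherwise it is \emph{resonant}.
\end{definition}

\section{The characterization}\label{sec-main}

\subsection{Main statement}

In the next result, the speeds and the channels are fixed, while the dimensions and the maps $f,g,h$ are free.

\begin{theorem}[Uniformity $\Leftrightarrow$ nonresonance]\label{thm}
The following statements are equivalent:
\begin{enumerate}
\item[1)] every channel is nonresonant;
\item[2)] every system \eqref{sys} that is FC is BRS;
\item[3)] every system \eqref{sys} without feedthrough that is GAS is UGAS;
\item[4)] every system \eqref{sys} without feedthrough and with $C^\infty$ maps $f,g,h$ that is GAS and LES is WUGA.
\end{enumerate}
\end{theorem}

Known results on weak continuity make 1) explicit in the most common cases. To three speeds $\lambda_1,\lambda_2,\lambda_3$ of one channel, we associate $p_i:=1/\lambda_i$ and
\[
\kappa:=\frac1{p_1-p_2}\,\frac{d}{dx}\log\left|\frac{p_3-p_1}{p_3-p_2}\right|.
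\]

\begin{proposition}[Explicit cases]\label{prop-explicit}
\leavevmode
\begin{enumerate}
\item[a)] A channel with at most two speeds is nonresonant.
\item[b)] A channel containing three speeds for which $\kappa$ is constant on an interval is resonant.
\item[c)] A channel made of three real-analytic speeds for which $\kappa$ is not constant is nonresonant.
\end{enumerate}
\end{proposition}

Item c) is a special case of the theorem of \cite{JMR}. For constant speeds, statements 2)--4) thus hold exactly when no channel has more than two speeds. For a single channel with speeds $1$, $-1$ and $1/(2+\varepsilon x)$, one finds $\kappa=\varepsilon/((1+\varepsilon x)(3+\varepsilon x))$. The statements therefore hold for every $\varepsilon>0$ and fail for $\varepsilon=0$.

Necessity in Theorem \ref{thm} comes from a single example. Let $1$ and $2$ belong to the same channel $J$. Fix $\Phi\in C^\infty(\R)$ with $0\le\Phi(s)\le\max\{s,0\}^3$, and $\Phi(s)=s^3$ for $s\ge1$. Consider the scalar equations
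\begin{subequations}\label{ex}
\begin{align}
D_jb_j&=0\quad(j\in J_1),\qquad D_2b_0=0,& \sigma&:=\prod_{j\in J_1}b_j-b_0,\label{ex-a}\\
D_1w&=(1+w^2)\Big(\sigma-\frac{w}{1+r^2}\Big),\label{ex-b}\\
D_2m_\pm&=\Phi(\pm w)-m_\pm^3,\label{ex-c}\\
D_1r&=H^2,& H&:=\frac{m_+^2m_-^2}{1+m_+^2+m_-^2},\label{ex-d}\\
\dot z&=-z+(r^{\rm out})^2.\label{ex-e}
\end{align}
\end{subequations}
All incoming traces are zero, and $f_i=0$ in any other channel.

\begin{proposition}[GAS \& LES $\nRightarrow$ WUGA on $L^\infty$]\label{prop-ex}
For any speeds, system \eqref{ex} is FC, LES and GAS. If $J$ is resonant then, for a suitable numbering of its elements, \eqref{ex} is neither BRS nor WUGA.
\end{proposition}

As 3) clearly implies 4), Theorem \ref{thm} follows from Proposition \ref{prop-ex} and the implications 1) $\Rightarrow$ 2) and 1) $\Rightarrow$ 3).

\subsection{Rationale behind these results}

The examples of \cite{MH,CWMB} exploit the fact that each continuous history has a modulus of continuity, while a ball of histories has none. Each $L^\infty$ function still has a modulus of continuity for translations in $L^1$, and this one is not uniform on balls either. Resonance makes it visible to the dynamics.

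In \eqref{ex}, the angle $\arctan w$ integrates $\sigma$ along $1$-characteristics, against a restoring force that weakens as $r$ grows. The variables $m_\pm$ signal, over a short distance, that this angle has come close to $\pm\pi/2$. The variable $r$ grows fast only where both signals are present. An escape therefore requires arbitrarily close characteristics to be driven to opposite ends of $(-\pi/2,\pi/2)$. For a given initial state this is impossible, since close characteristics receive almost the same $\sigma$ in $L^1$.

Under resonance, however, a product of fast waves can have a mean along $1$-characteristics that varies rapidly from one characteristic to the next. The amplification then continues down to the scale of the wavelength. The variable $z$ stores the resulting burst and, as in \cite{CWMB}, a linear decay turns a large transient into a long one.

In the nonresonant case, suppose that solutions starting in a ball become arbitrarily large near some time $T$. Their limit solves an averaged system, in which each family sees the others only through their distributions. Finer and finer strips of characteristics can then be taken from different members of the sequence and glued together. This gives one unbounded approximate solution, which we correct into an exact one, in contradiction with FC.

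One difficulty remains. Large values might be carried by thin sets, which count in $L^\infty$ but disappear in the limit. The following fact, valid for any speeds, rules this out.

\begin{lemma}[Bounds along one characteristic]\label{lem-tracer}
Let \eqref{sys} be FC. For every $A>0$ there is $B(A)$ such that, for every $i$, every measurable input $v$ with $|v|\le A$ and every $|w(0)|\le A$, the solution of $\dot w=f_i(w,v(t))$ exists on $[0,\theta]$ and satisfies $|w|\le B(A)$.
\end{lemma}

\section{Proofs}\label{sec-proofs}

\subsection{Waves and cones}

A \emph{$j$-wave} is a bounded measurable function on some $\Omega_s$ that is Lipschitz along $j$-characteristics, with a common constant. A sequence of waves is \emph{bounded} if both the bounds and the constants are uniform. After extension by constants along characteristics, a $j$-wave is a function of $(\xi_j,x)$ that is Lipschitz in $x$. Freezing $x$ on the intervals $I$ of a fine partition approximates it uniformly by sums of functions $1_I(x)\,b(\xi_j)$.

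Let $j\in J_i$. On the characteristic $\{\xi_i=\xi\}$ we have $\xi_j=\xi+\psi_i(x)-\psi_j(x)$, and $\psi_i-\psi_j$ is a diffeomorphism onto its image. The continuity of translations in $L^1$ thus gives the following.
\begin{itemize}
\item[(T)] The trace on $\{\xi_i=\xi\}$ of a product of waves of families in $J_i$, seen as a function of time and extended by zero, depends continuously on $\xi$ in $L^1(\R)$.
\end{itemize}

\begin{lemma}[Weak limits of waves]\label{lem-wave}
Let $A_j^k$ be bounded sequences of $j$-waves with $A_j^k\wto A_j$. Then $A_j$ is a $j$-wave, and the following hold.
\begin{enumerate}
\item[a)] If $j\in J_i$ and $\chi$ is a fixed product of waves of families in $J_i$, then $\int_\Gamma\chi\,(A_j^k-A_j)\to0$ uniformly over the segments $\Gamma$ of $i$-characteristics.
\item[b)] If $J$ is a nonresonant channel, then $\prod_{j\in J}A_j^k\wto\prod_{j\in J}A_j$.
\end{enumerate}
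\end{lemma}

\begin{proof}
In the variables $(\xi_j,x)$, the uniform Lipschitz bound gives $A_j^k(\cdot,x)\wto A_j(\cdot,x)$ for each $x$, so $A_j$ is a wave. Freezing $x$ reduces both claims to the case $A_j^k=b_j^k\circ\xi_j$. Then b) is Definition \ref{def-nr}. For a), take $\xi_j$ as the integration variable. The integral becomes the pairing of $b_j^k-b_j$ with a function that, by (T), stays in a compact subset of $L^1(\R)$ as $\Gamma$ varies. Weak-$*$ convergence is uniform on such a set.
\end{proof}

Let $K:=2\max_{i,x}1/|\lambda_i(x)|$. Given $T\in\R$, $x^*\in[0,1]$ and $\rho>0$, put $\tau:=T-t+K|x-x^*|$ and define the \emph{cone}
\[
\big\{(t,x)\in\R\times[0,1]\ :\ |x-x^*|<2\bar\lambda(T-t),\ \ \tau<\rho\big\}.
\]
Its \emph{axis} is the part where $x=x^*$. For $l\ge0$, its \emph{layer $l$} is the part where $2^{-l-1}\rho\le\tau<2^{-l}\rho$. Each layer stays away from $t=T$. For $t_1$ close to $T$, the part $t\ge t_1$ of the cone is a full triangle. When a characteristic is followed toward the axis, forward or backward in time, $\tau$ decreases at rate at least $1$.

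A \emph{site} is either a point of $(0,1)$ or the pair $\{0,1\}$. An interior site has one cone, taken small enough to avoid the ends. The site $\{0,1\}$ has two cones, with the same $T$ and $\rho$, taken small enough to be disjoint. We will use FC in the following form.
\begin{itemize}
\item[(F)] Let \eqref{sys} be FC. A solution of \eqref{sys-a} on the cone of an interior site that is bounded on each layer is bounded. The same holds for a solution $(u,z)$ of \eqref{sys} on the two cones of $\{0,1\}$.
\end{itemize}
Indeed, take the values at a time $t_1$ as above, extended by zero, as an initial state. The resulting solution is bounded on $[t_1,T]$, and by (W2) it agrees with the given one for $t\geq t_1$.

\begin{lemma}[Shadowing in a cone]\label{lem-shadow}
Given a cone and numbers $M_l>0$ and $\varepsilon_l\in(0,1]$, there are $\delta_l>0$ with the following properties.
\begin{enumerate}
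\item[a)] Let each $\bar u_i$ be Lipschitz along $i$-characteristics, and let $e^0$ be a measurable function on the axis. Suppose that, on each layer $l$, we have $|\bar u|\le M_l$, $|e^0|\le\delta_l$, and
\begin{equation}\label{residual}
\Big|\int_\Gamma\big(D_i\bar u_i-f_i(\bar u)\big)\Big|\le\delta_l
\end{equation}
for every segment $\Gamma$ of an $i$-characteristic in that layer. Then \eqref{sys-a} has a solution $u$ on the cone with $u=\bar u+e^0$ on the axis and $|u-\bar u|\le\varepsilon_l$ on layer $l$.
\item[b)] Let $y$ be measurable and $z$ locally Lipschitz on the axis. Suppose that, on each layer $l$, both are bounded by $M_l$ and the integrals of $\dot z-g(z,y)$ over intervals are bounded by $\delta_l$. Then $\dot{\tilde z}=g(\tilde z,y)$ has a solution with $|\tilde z-z|\le\varepsilon_l$ on layer $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L(\tau)$ be constant on each layer $l$, and there exceed the Lipschitz constants of $f$ and $g$ on the ball of radius $M_l+1$. Put $\omega(\tau):=\varepsilon_0\exp(-2\int_\tau^\rho L)$, so that $\int_0^\tau L\omega\le\omega(\tau)/2$. By increasing $L$, we may assume that $\omega\le\varepsilon_l$ on layer $l$. Choose the $\delta_l$ so that $4\sum_{l'\ge l}\delta_{l'}\le\omega$ on layer $l$.

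From a point $P$ of the cone, follow the $i$-characteristic toward the axis. Stop at the point $P_i$ where it meets the axis or leaves the cone, and set $e^0_i(P_i):=0$ in the latter case. Then $u=\bar u+e$ is as required if $|e|\le\omega(\tau)$ and
\[
e_i(P)=e_i^0(P_i)+\int_{P_i}^P\big(f_i(\bar u+e)-f_i(\bar u)\big)-\int_{P_i}^P\big(D_i\bar u_i-f_i(\bar u)\big).
\]
Along the path, $\tau$ is monotone, at most $\tau(P)$, and $|dt|\le|d\tau|$. The first and last terms together are therefore at most $\omega(\tau(P))/2$, and so is the middle one when $|e|\le\omega(\tau)$. By the same estimate, the right-hand side is a $\frac12$-contraction of the set $\{|e|\le\omega(\tau)\}$ for the norm $\|e/\omega\|_\infty$. This proves a). For b), use the same argument on the axis, integrating from $T$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-tracer}}

By \cite[Proposition 5.1]{LSW}, a locally Lipschitz ODE that is forward complete for all locally bounded measurable inputs has bounded reachability sets for bounded initial values and inputs. It thus suffices to exclude that a solution $w$ of $\dot w=f_i(w,v)$, with $v$ bounded, escapes at a finite time $T$. Suppose that it does. Let $\gamma$ be the $i$-characteristic through $(T,1/2)$, and normalize $\xi=\xi_i$ so that $\xi=0$ on $\gamma$.

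Near $(T,1/2)$, there is a bounded solution $W$ of \eqref{sys-a} such that $W_j=v_j$ on $\gamma$ for $j\in J_i$, $W_i=0$ on $\{t=T\}$, and $W=0$ in the other channels. Here $v$ is extended by zero after $T$. To see this, consider a diamond $|t-T|+K'|\xi|<\rho'$. For $K'$ large, it contains the characteristic paths from each of its points to these data, and for $\rho'$ small the integral equations define a contraction. By (T), the trace $v^\xi$ of $(W_j)_{j\in J_i}$ on the characteristic $\xi$ tends to $v$ in $L^1(t_0,T)$ as $\xi\to0$, for any $t_0<T$ close to $T$.

Fix such a $t_0$ so that some solution $w^0$ with input $v$ exists on $[t_0,T]$. Move the value at time $t_0$ along the segment from $w^0(t_0)$ to $w(t_0)$. There is a first value whose solution does not exist on $[t_0,T]$, and that solution escapes at some time $T'\le T$. Approaching this value from the side of $w^0(t_0)$ gives solutions $w^n$ on $[t_0,T]$ that converge to the escaping one, uniformly on $[t_0,s]$ for each $s<T'$.

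Take a small cone whose tip is the point of $\gamma$ at time $T'$. Choose disjoint compact intervals $E_n\subset(0,1/n)$ of positive length, so close to $0$ that, for $\xi\in E_n$, the solution with input $v^\xi$ starting from $w^n(t_0)$ stays within distance $1$ of $w^n$ on $[t_0,T]$. Let $\bar u$ be $W$, with $W_i$ replaced by these solutions on the strips $\{\xi\in E_n\}$. Then $\bar u$ is unbounded on the cone. On layer $l$, it is bounded by some $M_l$ that does not depend on the $E_n$.

The integrand in \eqref{residual} vanishes for the family $i$. For $j\in J_i$ it is supported in the strips, and a $j$-characteristic crosses the $n$th strip in time $O(|E_n|)$. Each strip meets only finitely many layers. We may therefore shrink $E_n$ so that it contributes at most $2^{-n}\delta_l$ on every layer $l$. Lemma \ref{lem-shadow}, with $\varepsilon_l=1$ and $e^0=0$, now gives a solution that contradicts (F).\qed

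\subsection{The averaged system}

Assume that \eqref{sys} is FC and that all channels are nonresonant. Let $(u^k,z^k)$ be solutions that are uniformly bounded on $[0,s]$ for every $s<T$. After extraction, $z^k\to z$ locally uniformly on $[0,T)$, and each $u_j^k$ generates a Young measure $\nu^j$ on $\Omega_T$. Define
\[
F_i(t,x,w):=\int f_i(w,v)\bigotimes_{j\in J_i}\nu^j_{t,x}(dv_j),
\]
and consider the problem
\begin{equation}\label{avg}
D_iv_i^k=F_i(t,x,v_i^k),\qquad (v^k)^{\rm in}=h\big(z,(v^k)^{\rm out}\big),\qquad v^k(0,\cdot)=u^k(0,\cdot).
\end{equation}

\begin{lemma}[Averaging]\label{lem-avg}
For each $s<T$, the solutions $v^k$ of \eqref{avg} exist and are uniformly bounded on $\Omega_s$, and
\begin{equation}\label{conv}
\int\sup_{\Omega_s\cap\{\xi_i=\xi\}}|u_i^k-v_i^k|\,d\xi\ \longrightarrow\ 0\qquad\text{for every }i.
\end{equation}
In particular, $v_j^k$ also generates $\nu^j$, and $(u^k-v^k)^{\rm out}\to0$ in $L^1(0,s)$.
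\end{lemma}

\begin{proof}
Along a characteristic, \eqref{avg} is the ODE of Lemma \ref{lem-tracer} with a relaxed input of bounded support. By the Filippov--Wa\.zewski theorem, its solutions are locally uniform limits of solutions with ordinary inputs obeying the same bound. Lemma \ref{lem-tracer} therefore applies to them. Since transit times are positive, existence and bounds on $\Omega_s$ follow by the method of steps.

Let $R^k:=f_i(u^k)-F_i(\cdot,u_i^k)$. Let $N_i^k(\xi)$ be the supremum of $|\int_\Gamma R^k|$ over the segments $\Gamma$ of $\Omega_s\cap\{\xi_i=\xi\}$. We claim that $N_i^k\to0$ in $L^1$.

By uniform approximation and linearity, it suffices to prove the claim with $f_i$ replaced, in $R^k$ and $F_i$, by a scalar product of polynomials $a_i(u_i)\prod_{j\in J_i}a_j(u_j)$. With $\bar a_j:=\int a_j\,d\nu^j$, we then have
\[
R^k=a_i(u_i^k)\Big(\prod_{j\in J_i}a_j(u_j^k)-\prod_{j\in J_i}\bar a_j\Big).
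\]
As $R^k$ is bounded, it also suffices to treat the segments $\Gamma_\xi$ lying over one fixed interval of $x$. Let $s^k(\xi)$ be the sign of $\int_{\Gamma_\xi}R^k$. The functions $s^k(\xi_i)a_i(u_i^k)$ form a bounded sequence of $i$-waves. Along any subsequence where they converge weakly, Lemma \ref{lem-wave} b) gives the same limit for the two terms of $s^k(\xi_i)R^k$. Hence $\int|\int_{\Gamma_\xi}R^k|\,d\xi\to0$, which proves the claim.

By Gronwall's lemma, the supremum in \eqref{conv} is at most a constant times the sum of $N_i^k(\xi)$ and the error where the characteristic enters $\Omega_s$. That error is zero on $\{t=0\}$. On the boundary, it is at most a constant times $|z^k-z|+|(u^k-v^k)^{\rm out}|$. Induction over time steps of the length of the shortest transit time gives \eqref{conv}.
\end{proof}

\subsection{Proof of 1) $\Rightarrow$ 2): boundedness of reachability sets}

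Suppose that \eqref{sys} is FC but not BRS. For some ball of initial states, the supremum $T$ of the times up to which the solutions are uniformly bounded is then finite. By (W1), $T>0$ and these solutions are not uniformly bounded on $[0,T)$. Pick among them $X^k=(u^k,z^k)$ with
\begin{equation}\label{large}
\sup_{t<T}\|X^k(t)\|\to\infty,
\end{equation}
and apply Lemma \ref{lem-avg}. Let $S(t,x)$ be the largest norm of a point in the supports of the $\nu^j_{t,x}$. For each site, fix its cone or cones, with tip at time $T$ and contained in $\{t>0\}$.

\medskip\noindent\emph{Step 1: either $z$ is unbounded, or $S$ is unbounded on a cone of some site.}
Suppose not, and fix a site. Choose $t_1$ such that its cones are full triangles for $t\ge t_1$. Let $A$ bound $S$ on these cones, as well as $|z|$ and all $\|X^k(t_1)\|$. Let $\operatorname{sat}$ be the componentwise truncation to $[-A,A]$, and fix $s\in(t_1,T)$.

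The weak limit of the $j$-waves $|u_j^k-\operatorname{sat}u_j^k|$ vanishes on the cones. By Lemma \ref{lem-wave} a), for $j\in J_i$, their integrals tend to zero uniformly over the segments of $i$-characteristics that lie in the cones with $t_1\le t\le s$. By Gronwall's lemma, on such a segment $u_i^k$ is uniformly $o(1)$-close to the solution of $\dot w=f_i(w,(\operatorname{sat}u^k_j)_{j\in J_i})$ with the same starting value. If this value is bounded by some $A'\ge A$, Lemma \ref{lem-tracer} gives $|u_i^k|\le B(A')+o(1)$.

A characteristic followed backward stays in its triangle until it meets $\{t=t_1\}$ or an end of $[0,1]$. In the first case, we can take $A'=A$. For the site $\{0,1\}$, this case includes the characteristics that carry $(u^k)^{\rm out}$ on $(t_1,s)$. So \eqref{sys-b} provides, for large $k$, a value of $A'$ for the second case that depends only on $A$ and $h$. Thus there is $A''$, \emph{independent of $s$}, that bounds $z^k(s)$ and the values of $u^k(s,\cdot)$ within distance $2\bar\lambda(T-s)$ of the site, for all large $k$.

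Now take $T-s$ smaller than the time given by (W1) for $R=A''$. By (W2), for large $k$, the $u^k$ are uniformly bounded up to time $T$ within distance $\bar\lambda(T-s)$ of the site. For the site $\{0,1\}$, so are the $z^k$. Finitely many such neighborhoods cover $[0,1]$, which contradicts \eqref{large}.

\medskip\noindent\emph{Step 2: gluing.}
Fix a site given by Step 1, taking $\{0,1\}$ if $z$ is unbounded. Let $M_l$ bound $z$, $S$ and all the $v^k$ on layer $l$. Let $\delta_l$ be given by Lemma \ref{lem-shadow} for $\varepsilon_l=1$.

On a cone with axis $x^*$, let $\zeta_j:=\xi_j+\psi_j(x^*)$ be the time at which the $j$-characteristic meets the line $x=x^*$. Then $|\zeta_j-T|\le\tau$. Given small $d_l>0$, partition $(T-\rho,T+\rho)\setminus\{T\}$ into intervals $I_1,I_2,\dots$, each at positive distance from $T$, such that those meeting $(T-2^{-l}\rho,T+2^{-l}\rho)$ have length at most $d_l$. Each strip $\{\zeta_j\in I_n\}$ meets only finitely many layers. Set
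\[
\bar u_j:=v_j^{k_n}\quad\text{on }\{\zeta_j\in I_n\},
\]
with the same $I_n$ and $k_n$ on both cones if there are two. Every requirement below asks that $k_n$ be large enough, given $k_1,\dots,k_{n-1}$, so all of them can be met together.

We have $|\bar u|\le M_l$ on layer $l$ and $D_i\bar u_i=F_i(\cdot,\bar u_i)$. On layer $l$, the Lipschitz constant of $\bar u_i$ along characteristics is therefore controlled by $M_l$. Cutting a segment into short pieces and freezing $\bar u_i$ on each piece, we find $\eta_l>0$, independent of the $d_l$ and $k_n$, such that \eqref{residual} follows from
\begin{equation}\label{frozen}
\Big|\int_\Gamma\Big(f_i\big(w,(\bar u_j)_{j\in J_i}\big)-F_i(\cdot,w)\Big)\Big|\le\eta_l
\end{equation}
for all $|w|\le M_l$ and all segments $\Gamma$ of $i$-characteristics in layer $l$.

For distinct $j,j'\in J_i$, we have $|\zeta_j-\zeta_{j'}|\ge c|x-x^*|$ with a fixed $c>0$. In layer $l$, the times $\zeta_j$ and $\zeta_{j'}$ can thus lie in the same $I_n$ only inside the band $|x-x^*|\le d_l/c$. Choose $d_l$ so that this band contributes at most $\eta_l/2$ to \eqref{frozen}. The rest of $\Gamma$ consists of at most two segments. It remains to obtain the bound $\eta_l/4$ for a segment $\Gamma$ outside the band.

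Let $\nu^{j,n}$ be the Dirac mass at $\bar u_j$ where $\zeta_j\in I_1\cup\dots\cup I_n$, and $\nu^j$ elsewhere. Define $G_n$ like $F_i$, with $\nu^{j,n}$ in place of $\nu^j$. Then $G_0=F_i$, and $G_n(\cdot,w)\to f_i(w,(\bar u_j)_{j\in J_i})$ boundedly almost everywhere on $\Gamma$. If $f_i$ is replaced by a product of polynomials, as in the proof of Lemma \ref{lem-avg}, then outside the band
\[
G_n-G_{n-1}=a_i(w)\sum_{j\in J_i}\big(a_j(v_j^{k_n})-\bar a_j\big)\,1_{I_n}(\zeta_j)\prod_{j'\in J_i\setminus\{j\}}\int a_{j'}\,d\nu^{j',n-1}.
\]
The factors after the parenthesis are waves of families in $J_i$ that do not depend on $k_n$. By Lemma \ref{lem-wave} a), $\int_\Gamma(G_n-G_{n-1})\to0$ as $k_n\to\infty$, uniformly in $\Gamma$ and $w$. By uniform approximation, the same holds for $f_i$ itself. Only finitely many layers are affected at step $n$, so we can make this integral at most $2^{-n-2}\eta_l$ on every layer $l$. Summing over $n$ proves \eqref{frozen}, and hence \eqref{residual}.

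Finally, $v_j^k$ generates $\nu^j$. On the $n$th strip, the lower limit of $\|v_j^k\|_\infty$ is therefore at least the essential supremum of the radius of $\operatorname{supp}\nu^j$. By taking each $k_n$ large, we ensure that $\bar u$ is unbounded if $S$ is.

\medskip\noindent\emph{Step 3: conclusion.}
For an interior site, Lemma \ref{lem-shadow} a) with $e^0=0$ gives a solution that contradicts (F).

Consider now the site $\{0,1\}$. On both axes $\zeta_j=t$, so for $t\in I_n$ all traces of $\bar u$ are those of $v^{k_n}$. With $y:=\bar u^{\rm out}$, we get $\bar u^{\rm in}=h(z,y)$. For each $I_n$ to the left of $T$, equation \eqref{sys-c} and Lemma \ref{lem-avg} show that the integrals of $\dot z-g(z,(v^k)^{\rm out})$ over subintervals of $I_n$ tend to zero uniformly as $k\to\infty$. For large enough $k_n$, Lemma \ref{lem-shadow} b) therefore applies with any prescribed tolerances. It yields a solution of $\dot{\tilde z}=g(\tilde z,y)$ such that $|\tilde z-z|\le1$ and $|h(\tilde z,y)-h(z,y)|\le\delta_l$ on layer $l$.

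Apply Lemma \ref{lem-shadow} a) on both cones, with $e^0=0$ for the outgoing components and $e^0=h(\tilde z,y)-h(z,y)$ for the incoming ones. The resulting pair $(u,\tilde z)$ solves \eqref{sys} on the two cones. It stays within distance $1$ of $(\bar u,z)$, so it is bounded on each layer but not bounded. This contradicts (F).\qed

\subsection{Proof of 1) $\Rightarrow$ 3): uniform global asymptotic stability}

Let \eqref{sys} be GAS and without feedthrough. It is FC, and hence BRS. We claim that $X(3\theta;\cdot)$ maps bounded sets to relatively compact subsets of $\mathcal X$.

Take a bounded sequence of initial states and apply Lemma \ref{lem-avg} with $T=4\theta$. Every characteristic through a point with $t>\theta$ comes from the boundary, where $(v^k)^{\rm in}=h(z)$. So, for $t>\theta$, $v^k=:v$ does not depend on $k$. There $\nu^j$ is the Dirac mass at $v_j$, and $D_iv_i=f_i(v)$.

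An $i$-characteristic through a point $(3\theta,x)$ enters at a time $t\ge2\theta$, where $u_i^k-v_i=h_i(z^k)-h_i(z)$ tends to zero uniformly. For $j\in J_i$, transversality bounds the integral of $|u_j^k-v_j|$ along it, up to time $3\theta$, by a constant times the integral \eqref{conv} for the family $j$. Gronwall's lemma gives $u^k(3\theta,\cdot)\to v(3\theta,\cdot)$ in $L^\infty$, which proves the claim.

We conclude as in \cite{KPCW}. Given $\varepsilon>0$, stability provides an open ball from which solutions never exceed $\varepsilon$. By attractivity and (W1), every state has a neighborhood that is mapped into this ball at some time. Compact sets are thus attracted uniformly and, by the claim, so are bounded sets. Consider
\[
\beta_0(R,t):=\sup\{\|X(s;X_0)\|:\ s\ge t,\ \|X_0\|\le R\}.
\]
This function is finite, by BRS and uniform attraction. It is monotone in each variable, and tends to zero as $t\to\infty$ and as $R\to0$. It is therefore majorized by a function of class $\mathcal{KL}$.\qed

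\subsection{Proof of Proposition \ref{prop-ex}: forward completeness}

Fix an initial state, and a solution of \eqref{ex} on $[0,T)$ with $T$ finite. The $b_j$ are waves that vanish for $t>\theta$, so $|\sigma|\le\Sigma$ for some $\Sigma$. Let $\sigma_\xi\in L^1(\R)$ be the trace of $\sigma$ on $\{\xi_1=\xi\}$, extended by zero. By (T), the map $\xi\mapsto\sigma_\xi$ is uniformly continuous.

Let $\varphi_\xi(t)$ be the value of $\arctan w$ on this characteristic, extended by constants before its entrance and after its exit. There is $\varphi_0\in[0,\pi/2)$ with $|\varphi_\xi(0)|\le\varphi_0$ for all $\xi$. By \eqref{ex-b},
\begin{equation}\label{onesided}
\dot\varphi_\xi\le\sigma_\xi\ \text{ where }\varphi_\xi\ge0,\qquad \dot\varphi_\xi\ge\sigma_\xi\ \text{ where }\varphi_\xi\le0.
\end{equation}

We claim that there are $W\ge1$ and $d>0$ such that no segment of a $2$-characteristic of duration at most $d$ contains both a point where $w>W$ and a point where $w<-W$. Take $W$ large and $d$ small, so that $q:=\arctan W-\Sigma d>\varphi_0$. Suppose that two such points lie on the $1$-characteristics $\xi$ and $\xi'$, respectively. Then $|\xi-\xi'|=O(d)$.

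By \eqref{onesided}, $|\varphi|$ grows at rate at most $\Sigma$. At the earlier of the two times, say $t$, we thus have $\varphi_\xi(t)\ge q$ and $\varphi_{\xi'}(t)\le-q$. Let $t'$ be the last time before $t$ at which $\min\{\varphi_\xi,-\varphi_{\xi'}\}\le\varphi_0$. At that time $\varphi_\xi-\varphi_{\xi'}\le\varphi_0+\pi/2$, and \eqref{onesided} on $[t',t]$ gives
\[
2q\le\varphi_0+\frac\pi2+\|\sigma_\xi-\sigma_{\xi'}\|_{L^1}.
\]
As $W\to\infty$ and $d\to0$, the left-hand side tends to $\pi$ and the right-hand side to $\varphi_0+\pi/2<\pi$. This proves the claim.

Given a point, follow its $2$-characteristic backward for a duration $d$, or up to its entrance if this comes first. By the claim, one of $m_\pm$ satisfies $-m^3\le\dot m\le W^3-m^3$ on this segment. At the given point, it thus satisfies $|m|\le\max\{\|X_0\|,2W,d^{-1/2}\}$. Since $H\le\min\{m_+^2,m_-^2\}$, the functions $H$ and $r$ are bounded on $[0,T)$. Then \eqref{ex-b} gives $|w|\le\max\{\|X_0\|,\Sigma(1+\|r\|_\infty^2)\}$. It follows that $m_\pm$ and $z$ are bounded too. By (W1), system \eqref{ex} is FC.

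\subsection{Proof of Proposition \ref{prop-ex}: local exponential and global asymptotic stability}

All incoming traces are zero. Hence the $b_j$ and $\sigma$ vanish for $t>\theta$, then $w$ for $t>2\theta$, then $m_\pm$ for $t>3\theta$, and $r$ for $t>4\theta$. From then on, $u=0$ and $\dot z=-z$, so every solution tends to zero. By (W1), $\|X(t;X_0)\|\le C\|X_0\|$ on $[0,5\theta]$ for small $X_0$. This gives LES, and therefore GAS.

\subsection{Proof of Proposition \ref{prop-ex}: no bounded reachability sets and no weak uniform global attractivity}

Let $J$ be resonant.

\medskip\noindent\emph{Step 1: characteristics pushed in opposite directions.}
Expand the difference of the two products in Definition \ref{def-nr} as a telescoping sum. After renumbering, we obtain bounded sequences $b_j^k$ with $b_1^k\wto0$ such that $\prod_{j\in J}b_j^k\circ\xi_j$ does not tend weakly to zero. So there is a compact box $Q=\{\xi_1\in I,\ t\in[t_-,t_+]\}\subset\R\times(0,1)$ such that, along a subsequence, the integral of this product over $Q$ with respect to $d\xi_1\,dt$ stays away from zero.

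Let $P^k_\xi(t)$ be the integral of $\prod_{j\in J_1}b_j^k\circ\xi_j$ from $t_-$ to $t$ along $\{\xi_1=\xi\}$. These paths vanish at $t_-$ and are uniformly Lipschitz, so they lie in a compact set of Lipschitz paths in $C([t_-,t_+])$. After extraction, the maps $\xi\mapsto P_\xi^k$ generate a Young measure $\mu_\xi$. If it consisted of Dirac masses, $P^k_\xi(t_+)$ would converge in $L^1(I)$. The integral over $Q$, which equals $\int_Ib_1^k(\xi)P_\xi^k(t_+)\,d\xi$, would then tend to zero. So $\mu_\xi$ is not a Dirac mass for a set of $\xi$ of positive measure.

Distinct paths have distinct derivatives on a set of times of positive measure. By Fubini's theorem, there is $T\in(t_-,t_+)$ such that, for a set of $\xi$ of positive measure, $\mu_\xi\otimes\mu_\xi$ charges the pairs of paths that are differentiable at $T$ with distinct derivatives. Running through rational parameters, we find $c_0\in\R$, numbers $a,\delta,\eta>0$ and a set $E\subset I$ of positive measure such that, for $\xi\in E$, each of the two sets
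\[
\big\{P:\ \pm\big(P(T)-P(t)-c_0(T-t)\big)\ge a(T-t)\ \text{ for all }t\in[T-\delta,T]\big\}
\]
has $\mu_\xi$-measure at least $\eta$. We take $\delta$ so small that $t_0:=T-\delta\ge t_-$ and that $\bar\lambda\delta$ is less than the distance from $Q$ to the ends. Multiplying $b_2^k$ and $c_0$ by a constant, we may assume that $a\delta=\pi$. Put $\sigma^k:=\prod_{j\in J_1}b_j^k\circ\xi_j-c_0$, and let $\Sigma$ bound all $|\sigma^k|$.

Let $(T,x^*)$ lie on a $1$-characteristic that is a density point of $E$. Near this point, use the coordinates $\alpha:=\pm(\xi_1-\xi_1(T,x^*))$ and $\beta:=\pm(\xi_2-\xi_2(T,x^*))$, with signs such that $D_2\alpha<0$ and $D_1\beta<0$. For small $\alpha,\beta\ge0$, the quantity $T-t$ is comparable to $\alpha+\beta$.

Let $E_\pm(\ell,k)$ be the set of $\alpha\in[2\ell,4\ell]$ such that, along the $1$-characteristic $\alpha$,
\begin{equation}\label{push}
\pm\int_t^T\sigma^k>a(T-t)-\ell\qquad\text{for all }t\in[t_0,T].
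\end{equation}
This condition defines an open neighborhood of the corresponding set of paths above. For small $\ell$, the set $E$ fills at least three quarters of $\{2\ell\le\alpha\le4\ell\}$. The lower semicontinuity of weak limits on open sets then gives
\begin{equation}\label{many}
|E_\pm(\ell,k)|\ge\eta\ell\qquad\text{for all small $\ell$ and all }k\ge k(\ell).
\end{equation}

\medskip\noindent\emph{Step 2: amplification from one scale to the next.}
Start \eqref{ex} at time $t_0$ from
\[
b_j=b_j^k\circ\xi_j\ \ (j\in J_1),\qquad b_0=c_0,\qquad w=m_\pm=0,\qquad r=r_0>0,\qquad z=1,
\]
and from zero in the other channels. For fixed $r_0$, these states are bounded uniformly in $k$. We have $\sigma=\sigma^k$ on $Q\cap\{t_0\le t\le T\}$. Moreover $m_\pm\ge0$, and $r$ is nondecreasing along $1$-characteristics. Below, $c$ and $C$ denote positive constants independent of $k$, $\ell$ and $r_0$. Consider the property
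\begin{equation}\tag{$\mathcal P_\ell$}
a^2r^2(T-t)\ge4\qquad\text{for }0<\alpha<4\ell\text{ and }t_0\le t\le T-\ell.
\end{equation}
We show that, for small $\ell$ and $k\ge k(\ell)$, it implies
\begin{equation}\label{gain}
r\ge c/\ell\qquad\text{for }0<\alpha<2\ell\text{ and }t\ge T-\ell.
\end{equation}

Take $\alpha\in E_+(\ell,k)$ and let $\Delta:=\pi/2-\arctan w$ along this characteristic. Since $w=\cot\Delta\le1/\Delta$, property $(\mathcal P_\ell)$ gives $\dot\Delta\le-\sigma+a/2$ whenever $\Delta\ge a(T-t)/2$ and $t\le T-\ell$. Fix $t\in[t_0,T-\ell]$. Let $t'\le t$ be the last time at which $\Delta(t')\le a(T-t')/2$; it exists because $\Delta(t_0)=\pi/2=a\delta/2$. By \eqref{push},
\[
\Delta(t)\le a(T-t')-\int_{t'}^t\sigma\le\ell+\Sigma(T-t).
\]
The symmetric estimate holds for $\alpha\in E_-(\ell,k)$.

Choose a constant $C_0$ such that $\ell\le T-t\le C\ell$ on the box
\[
B_\ell:=\{0<\alpha<4\ell,\ \ C_0\ell<\beta<(C_0+1)\ell\}.
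\]
For small $\ell$, we then have $\pm w\ge c/\ell\geq 1$ on $B_\ell\cap\{\alpha\in E_\pm(\ell,k)\}$. A $2$-characteristic crosses $B_\ell$ from $\alpha=4\ell$ to $\alpha=0$ in time at most $C\ell$. By \eqref{many}, the integrals of $\Phi(\pm w)$ over the first half of this crossing are at least $c\ell^{-2}$. If $m_\pm$ stayed below $\ell^{-1/2}$ there, \eqref{ex-c} would bound the corresponding integral by $C\ell^{-1/2}$. So, for small $\ell$, each of $m_\pm$ reaches $\ell^{-1/2}$ in the first half.

Since $D_2(m_\pm^{-2})\le2$, both remain above $c\ell^{-1/2}$ throughout the second half. Thus $H\ge c/\ell$ on $B_\ell\cap\{\alpha<2\ell\}$. Each $1$-characteristic with $0<\alpha<2\ell$ spends a time at least $c\ell$ in this set before time $T-\ell$. Now \eqref{ex-d} gives \eqref{gain}. For small $\ell$, $(\mathcal P_\ell)$ and \eqref{gain} together imply $(\mathcal P_{\ell/2})$.

\medskip\noindent\emph{Step 3: conclusion.}
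Fix $\ell_0$ such that Step 2 applies to all $\ell\le\ell_0$. Take $r_0:=2/(a\sqrt{\ell_0})$, so that $(\mathcal P_{\ell_0})$ holds. Given $n$, choose $k\ge\max_{n'\le n}k(2^{-n'}\ell_0)$. By induction, \eqref{gain} holds with $\ell=2^{-n}\ell_0$.

The characteristics with $0<\alpha<2\ell$ leave the domain during a time interval of length $2\ell$ contained in $[t_0,t_0+\theta]$. By \eqref{ex-e},
\[
z(t_0+s)\ge e^{-\theta}\quad\text{for }0\le s\le\theta,\qquad z(t_0+s)\ge c\,2^ne^{-s}\quad\text{for }s\ge\theta,
\]
with $c$ independent of $n$. The initial states lie in a fixed ball and $n$ is arbitrary. The value at $s=\theta$ shows that \eqref{ex} is not BRS. The norm of the state also stays at least $e^{-\theta}$ for an arbitrarily long time, so \eqref{ex} is not WUGA.\qed

\subsection{Proof of Proposition \ref{prop-explicit}}

For a), the case of one speed is immediate. For two speeds, $(\xi_1,\xi_2)$ is a change of variables, and tensor products of weak-$*$ convergent sequences converge weak-$*$.

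For b) and c), put $q_1:=p_2-p_3$, $q_2:=p_3-p_1$ and $q_3:=p_1-p_2$. Then $\sum q_i=\sum p_iq_i=0$, that is, $\sum q_i\,d\xi_i=0$.

Suppose that $\kappa$ is constant on an interval. There, $q_i'/q_i+\kappa p_i$ is the same function for $i=1$ and $i=2$. By the two identities above, it is also the same for $i=3$. Hence $\sum c_ie^{\kappa\xi_i}d\xi_i=0$ for some nonzero constants $c_i$. Integrating gives $\sum\Psi_i(\xi_i)=0$, where the $\Psi_i$ are smooth with nonvanishing derivatives. Take $b_i^k:=\cos(k\Psi_i)\wto0$ for $i\le3$, and $b_j^k:=1$ otherwise. Over that interval, the product of the $b_j^k\circ\xi_j$ equals $\frac14\big(1+\sum_{i\le3}\cos(2k\Psi_i(\xi_i))\big)$, which tends weakly to $\frac14$. This proves b).

For c), we use the theorem of Joly, M\'etivier and Rauch \cite{JMR}, of which another proof is given in \cite{Chr}. If three analytic functions $\xi_1,\xi_2,\xi_3$ on a planar open set have pairwise independent gradients, and the web of their level curves has nowhere vanishing curvature, then $b_i^k\wto b_i$ implies $\prod b_i^k\circ\xi_i\to\prod b_i\circ\xi_i$ in the sense of distributions. In the coordinates $(\xi_1,\xi_2)$, this curvature is a nonzero multiple of
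\[
\partial_1\partial_2\log\Big|\frac{\partial_2\xi_3}{\partial_1\xi_3}\Big|=\partial_1\partial_2\log\Big|\frac{q_2}{q_1}\Big|=-\frac{\kappa'}{q_3},
\]
where we used $\partial_2x=-\partial_1x=1/q_3$. If $\kappa$ is analytic and not constant, the zeros of $\kappa'$ are isolated. The products then converge on an open set of full measure. Being bounded, they converge weak-$*$ on $\R\times(0,1)$.\qed

\section{Conclusion}

For the hyperbolic systems \eqref{sys} on $L^\infty$, nonresonance of the speeds is exactly what makes FC imply BRS and, without feedthrough, GAS imply UGAS. With at most two interacting speeds and no feedthrough, a trajectory-by-trajectory proof of GAS therefore yields a $\mathcal{KL}$ estimate at no further cost. With three constant interacting speeds, the slow transients of \cite{CWMB} reappear in the state space that eliminates them for discrete delays.

Our results do not cover vanishing speeds, sources depending explicitly on $x$, external inputs, or the uniformity of GAS in the presence of feedthrough. For four or more variable speeds in one channel, Theorem \ref{thm} applies, but apart from Proposition \ref{prop-explicit} b) we have left its condition in the form of Definition \ref{def-nr}.

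\begin{thebibliography}{99}
\bibitem{BC} G. Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{Bre} A. Bressan. \emph{Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem}. Oxford University Press, 2000.
\bibitem{BCMW} L. Brivadis, A. Chaillet, A. Mironchenko and F. Wirth. Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions. arXiv:2403.06543, 2024.
\bibitem{CWMB} A. Chaillet, F. Wirth, A. Mironchenko and L. Brivadis. For time-invariant delay systems, global asymptotic stability does not imply uniform global attractivity. arXiv:2403.00387, 2024.
\bibitem{Chr} M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.
\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang. An infinite-time relaxation theorem for differential inclusions. \emph{Proc. Amer. Math. Soc.}, 131:487--499, 2003.
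\bibitem{JMR} J.-L. Joly, G. M\'etivier and J. Rauch. Trilinear compensated compactness and nonlinear geometric optics. \emph{Ann. of Math.}, 142:121--169, 1995.
\bibitem{KPCW} I. Karafyllis, P. Pepe, A. Chaillet and Y. Wang. Is global asymptotic stability necessarily uniform for time-invariant time-delay systems? \emph{SIAM J. Control Optim.}, 60(6):3237--3261, 2022.
\bibitem{LSW} Y. Lin, E. D. Sontag and Y. Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM J. Control Optim.}, 34(1):124--160, 1996.
\bibitem{MH} J. L. Mancilla-Aguilar and H. Haimovich. Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems. arXiv:2308.07130, 2023.
\bibitem{MS} G. M\'etivier and S. Schochet. Trilinear resonant interactions of semilinear hyperbolic waves. \emph{Duke Math. J.}, 95:241--304, 1998.
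\bibitem{MW} A. Mironchenko and F. Wirth. Characterizations of input-to-state stability for infinite-dimensional systems. \emph{IEEE Trans. Automat. Control}, 63(6):1692--1707, 2018.
\bibitem{SAC} T. Strecker, O. M. Aamo and M. Cantoni. Predictive feedback boundary control of semilinear and quasilinear $2\times2$ hyperbolic PDE-ODE systems. arXiv:2105.09039, 2021.
\bibitem{Tar} L. Tartar. Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}, pages 136--212. Pitman, 1979.
\end{thebibliography}

\end{document}
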